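# A Short Convergence Proof for Over-the-Air Federated Learning via the Mean and Variance of One Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning combines local stochastic gradient steps, quantization, random transmission failures and channel noise. Li et al. stated a nonconvex convergence bound for such a scheme, called ESOAFL. That bound is false as printed. In this paper, we correct it and give a one-page proof of the corrected bound. The proof follows one randomly chosen device and keeps only the mean and variance of its accumulated gradient. A Lipschitz recursion controls the variance, after which the argument is deterministic. The corrected bound needs no further assumption on the losses, the gradients or the quantizer, and it keeps the four terms and the linear speedup of the original. Explicit examples show that undoing any one of our changes gives a false statement.

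## I. Introduction

In federated learning (FL), devices train a common model by alternating local computation with aggregation at a server. Over-the-air computation (AirComp) lets the wireless channel perform the aggregation. The ESOAFL scheme of Li et al. [1] quantizes the local updates and transmits them only over good channels. Its main theorem, [1, Theorem 1], describes how convergence depends on the transmission probability $p_b$ and the number $H$ of local steps.

The proof in [1] follows Haddadpour et al. [2]. It uses four lemmas: an AirComp variance formula, an inner-product bound, a drift bound for the local models, and a second-moment bound obtained from three nested expectations. The middle two are stated without proof. The argument also loses some terms, and the resulting inequality fails already for one device in one dimension. The theorem therefore cannot be proved as printed.

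In this paper, we prove a corrected theorem by a shorter route. We treat the device index as one more random variable, so that the $K$ local trajectories become a single process. Our contributions are as follows.

- We show that one variance recursion for this process controls the local drift, the accumulated sampling noise and the data heterogeneity together.
- We deduce the convergence bound in a few lines, without citing any convergence lemma. We also state it in the form used in [1] and recover the linear speedup.
- We give counterexamples that account for each difference between that form and the printed theorem.

Section II fixes the model and recalls the printed bound. Section III presents the convergence analysis, and Section IV tests the bounds on examples. Section V discusses related works, and Section VI concludes. All references to [1] concern its arXiv version.

## II. Preliminaries of FL and AirComp FL

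### A. Preliminaries of FL

There are $K$ devices with losses $f_i:\mathbb R^d\to\mathbb R$. The objective $f=\frac1K\sum_i f_i$ is bounded below, and we write $\Delta=f(\mathbf w^0)-\inf f$. In round $r$, device $i$ starts from $\mathbf w_i^{r,0}=\mathbf w^r$ and runs

$$\mathbf w_i^{r,h+1}=\mathbf w_i^{r,h}-\eta\nabla F_i(\mathbf w_i^{r,h}),\qquad h=0,\dots,H-1. \tag{1}$$

Each $\nabla F_i$ uses a fresh mini-batch and is an unbiased estimate of $\nabla f_i$. The accumulated gradient of the device is $\mathbf x_i=\sum_{h<H}\nabla F_i(\mathbf w_i^{r,h})$.

### B. Preliminaries of AirComp FL

With a quantizer $Q$ and a server learning rate $\theta$, the global update is

$$\mathbf w^{r+1}=\mathbf w^r-\theta\eta\,\mathbf G,\qquad \mathbf G=\frac1{Kp_b}\Big(\sum_{i=1}^K M_iQ(\mathbf x_i)+\mathbf n\Big). \tag{2}$$

The diagonal $0$–$1$ matrix $M_i$ marks the transmitted coordinates, and $\mathbb EM_i=p_bI$. This covers dropping whole updates as well as single coordinates. The channel noise has $\mathbb E\mathbf n=0$ and $\mathbb E\|\mathbf n\|^2=\sigma_z^2$. All draws of mini-batches, quantizer randomness, masks and noise are independent.

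Eq. (2) is the update analyzed in the appendix of [1]. Algorithm 1 of [1] is the case $\theta=1$, after rescaling $Q$ and $\mathbf n$ by $\eta$.

### C. Assumptions and the Printed Bound

We use the assumptions of [1].

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** For all $i$ and $\mathbf w$, we have $\mathbb E\|\nabla F_i(\mathbf w)-\nabla f(\mathbf w)\|^2\le\sigma^2$ and $\mathbb E\|\nabla F_i(\mathbf w)\|^2\le\delta^2$.

**Assumption 3 (Quantization).** For all $\mathbf x$, we have $\mathbb EQ(\mathbf x)=\mathbf x$ and $\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le q\|\mathbf x\|^2$.

In [1] the last relation is an equality, as it is in all our examples. The constant $\delta$ is needed only in Remark 1.

Theorem 1 of [1], read in expectation, asserts that

$$1\ge L^2\eta^2H^2+HL\theta\eta\,\frac{q(2-p_b)+Kp_b}{Kp_b} \tag{3}$$

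implies

$$\mathcal E_R:=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\mathbf w^r)\|^2\le\frac{2\Delta}{\eta\theta HR}+\frac{\eta\theta L}{K}\frac{p_b+q}{p_b}\sigma^2+\eta^2L^2H\sigma^2+\frac{\theta\eta L\sigma_z^2}{HK^2p_b^2}. \tag{4}$$

Section IV refutes this implication.

## III. Convergence of ESOAFL: Moments and Bounds

### A. Moments of a Random Device

By the bias–variance decomposition, Assumption 2 gives

$$\mathbb E\|\nabla F_i-\nabla f_i\|^2\le\sigma^2,\qquad \zeta:=\sup_{i,\mathbf w}\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|\le\sigma .$$

For identically distributed data, $\zeta=0$. Define

$$\kappa=\frac{1+q}{p_b},\qquad \sigma_H=\sigma+\sqrt H\zeta,\qquad \Lambda=\frac1H\sum_{j=0}^{H-1}(1+L\eta)^{2j},\qquad V=\Lambda\sigma_H^2 .$$

Fix a round and condition on its starting point $\mathbf w=\mathbf w^r$. Draw a device $k$ uniformly and independently of everything else. Let $\mathbf s_h$ be the sum of its first $h$ stochastic gradients. Its local model is then $\mathbf w-\eta\mathbf s_h$, and $\mathbf s_H=\mathbf x_k$. Expectations include the draw of $k$, and $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

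**Lemma 1 (Variance of the accumulated gradient).** *For $0\le h\le H$, we have $\operatorname{Var}(\mathbf s_h)\le hV$.*

*Proof.* Put $\ell=1+L\eta$ and $v_h=\sqrt{\operatorname{Var}(\mathbf s_h)}$. The map $\Phi(\mathbf s)=\mathbf s+\nabla f(\mathbf w-\eta\mathbf s)$ is $\ell$-Lipschitz, so

$$\operatorname{Var}(\Phi(\mathbf s_h))\le\mathbb E\|\Phi(\mathbf s_h)-\Phi(\mathbb E\mathbf s_h)\|^2\le\ell^2v_h^2 .$$

We have $\mathbf s_{h+1}=\Phi(\mathbf s_h)+(\nabla f_k-\nabla f)(\mathbf w-\eta\mathbf s_h)+\boldsymbol\xi_h$, where the mini-batch noise $\boldsymbol\xi_h$ has mean zero given $k$ and the past. Hence

$$v_{h+1}^2\le(\ell v_h+\zeta)^2+\sigma^2,\qquad v_0=0 .$$

Since $\sqrt{(x+y)^2+\sigma^2}\le\sqrt{x^2+\sigma^2}+y$ for $y\ge0$, induction gives

$$v_h\le\sigma\Big(\sum_{j<h}\ell^{2j}\Big)^{1/2}+\zeta\sum_{j<h}\ell^j\le\sqrt{h\Lambda}\,(\sigma+\sqrt h\,\zeta).$$

The last step uses Cauchy–Schwarz and $\sum_{j<h}\ell^{2j}\le h\Lambda$. ∎

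**Lemma 2 (Moments of the received update).** *We have $\mathbb E\mathbf G=\mathbb E\mathbf s_H$ and*

$$\mathbb E\|\mathbf G\|^2\le\Big(1+\frac{\kappa-1}K\Big)\|\mathbb E\mathbf s_H\|^2+\frac\kappa K\operatorname{Var}(\mathbf s_H)+\frac{\sigma_z^2}{K^2p_b^2}.$$

*Proof.* The vectors $\mathbf y_i=M_iQ(\mathbf x_i)/p_b$ are independent. Given $\mathbf x_i$, the vector $\mathbf y_i$ has mean $\mathbf x_i$ and second moment at most $\kappa\|\mathbf x_i\|^2$. Thus $\mathbb E\mathbf G=\mathbb E\mathbf s_H$. By independence and the law of total variance,

$$\operatorname{Var}\Big(\frac1K\sum_i\mathbf y_i\Big)=\frac1{K^2}\sum_i\operatorname{Var}(\mathbf y_i)\le\frac{\operatorname{Var}(\mathbf y_k)}K\le\frac{\kappa\,\mathbb E\|\mathbf s_H\|^2-\|\mathbb E\mathbf s_H\|^2}{K}.$$

Adding $\|\mathbb E\mathbf G\|^2$ and the variance of $\mathbf n/(Kp_b)$ gives the claim. ∎

### B. Impacts of $p_b$ and $H$ on Convergence

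**Theorem 1.** *Under Assumptions 1–3, if*

$$1\ge\frac{L^2\eta^2H(H-1)}2+HL\theta\eta\Big(1+\frac{\kappa-1}K\Big), \tag{5}$$

*then for every $R\ge1$,*

$$\mathcal E_R\le\frac{2\Delta}{\eta\theta HR}+\frac{\eta\theta L\kappa}{K}V+\frac{\eta^2L^2(H-1)}2V+\frac{\theta\eta L\sigma_z^2}{HK^2p_b^2}. \tag{6}$$

*Proof.* See Appendix A. ∎

After Lemmas 1 and 2, the only unknowns are the $H$ mean gradients along the local trajectory. They enter through the sum of their squared norms, and (5) says that this sum has a nonpositive coefficient in the descent inequality.

The factor $\Lambda$ is mild. If $t=L\eta H\le1$, then

$$1\le\Lambda\le\frac{e^{2t}-1}{2t}\le1+2.2\,t .$$

The middle expression is below $2$ for $t\le0.6$. In that range the following form of the result is immediate from Theorem 1. Appendix B covers the remaining range by changing one inequality.

**Corollary 1 (Corrected form of [1, Theorem 1]).** *Under Assumptions 1–3, if*

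$$1\ge L^2\eta^2H^2+HL\theta\eta\,\frac{(1+q-p_b)+Kp_b}{Kp_b}, \tag{7}$$

*then*

$$\mathcal E_R\le\frac{2\Delta}{\eta\theta HR}+\frac{\eta\theta L}{K}\frac{1+q}{p_b}\Lambda\sigma_H^2+\eta^2L^2H\sigma_H^2+\frac{\theta\eta L\sigma_z^2}{HK^2p_b^2}. \tag{8}$$

Substituting a learning rate into (8) gives the linear speedup.

**Corollary 2.** *Fix $\theta$, let $\theta\eta=\frac1L\sqrt{K/(\kappa RH)}$, and take $R$ large enough that (7) holds. Then $\Lambda\le3.2$ and*

$$\mathcal E_R\le\frac{\sqrt\kappa\,(2L\Delta+\Lambda\sigma_H^2)}{\sqrt{KRH}}+\frac{K\sigma_H^2}{\kappa\theta^2R}+\frac{\sigma_z^2}{\sqrt{K^3RH^3(1+q)p_b^3}} .$$

For identically distributed data, this is the rate claimed in [1, Corollary 1], with $1+q$ in place of $p_b+q$.

**Remark 1.** The numerators in (7) and (3) differ by $(1-p_b)(1-q)$. Hence (3) implies (7) when $p_b=1$ or $q\ge1$. In all other cases, (3) still implies (6) with the additional term

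$$\frac{HL\theta\eta(1-p_b)(1-q)}{Kp_b}\,\delta^2 .$$

This follows by using $S\le H\delta^2$ in (10) below.

## IV. Evaluation of the Bounds

Corollary 1 differs from (3)–(4) in four ways. Undoing any one of them, while keeping the other three, makes it false.

| Quantity | In [1] | In Corollary 1 | The two agree when | Counterexample |
|---|---|---|---|---|
| Step-size numerator | $q(2-p_b)$ | $1+q-p_b$ | $p_b=1$ | A(i) |
| Variance numerator | $p_b+q$ | $1+q$ | $p_b=1$ | A(ii) |
| Noise level | $\sigma$ | $\sigma_H$ | $\zeta=0$ | B |
| Factor in the second term | $1$ | $\Lambda$ | $H=1$ | C |

The examples are not used in the proofs. All have $L=1$ and $\sigma_z=0$. Let $\psi_c$ be the Huber function, with $\psi_c(0)=0$ and $\psi_c'(w)$ equal to $w$ clipped to $[-c,c]$. Write $\psi=\psi_1$.

### A. Transmission Probability

Take $K=H=\theta=1$, $q=0$, $p_b=1/8$, $f=\psi$ and $w^0=1$, with stochastic gradient $f'(w)+\xi$. On $[-1,1]$, a transmission maps $w$ to $w-8\eta(w+\xi)$. Without a transmission, $w$ does not move.

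(i) Let $\eta=1/4$ and $\xi=0$, so that (3) holds and every $\sigma>0$ is admissible. A transmission maps $w$ to $-w$, so $\mathcal E_R=1$ for all $R$. The right sides of (4) and (8) both tend to $0$ as $R\to\infty$ and $\sigma\to0$.

(ii) Let $\eta=1/16$, let $\xi$ be a uniform sign, and put $\sigma=1$. Both (3) and (7) hold. A transmission maps $w$ to $(w-\xi)/2$, which has second moment $(w^2+1)/4$. By induction, $\mathbb E(w^r)^2\ge1/3$ for all $r$, so $\mathcal E_R\ge1/3$. The right side of (4) tends to $17/256$.

Both failures originate in the proof of [1, Lemma 4]. There the term with coefficient $1/p_b-1$ loses its variance part and is then absorbed into a multiple of $q$.

### B. Data Heterogeneity

Take $K=2$, $p_b=\theta=\sigma=1$, $q=0$ and $\eta=1/(2H)$, so that (3) and (7) hold. Use exact gradients of $f_1(w)=\psi(w)$ and $f_2(w)=\psi(w-2)/2$, and start at

$$w^0=\frac1{4\,(1-(1-\eta)^H)}\in[0.5,\,0.64].$$

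In each round, device 1 moves by $-1/4$ and device 2 by $+1/4$, so $w^r=w^0$ for all $r$. The gradient $f'(w^0)=(w^0-\frac12)/2$ exceeds $0.06$ for large $H$. As $R\to\infty$, however, the right side of (4) tends to $1/(2H)$. Inserting the factor $\Lambda\le2$ does not help.

The inner-product bound in [1, Lemma 2] implicitly takes $f_i=f$, which is why it misses this effect.

### C. Amplification of Sampling Noise

Take $p_b=\sigma=1$, $H=2$, $q=K$, $\eta=1/20$ and $\tau:=\theta\eta=1/4-\eta^2$. Then (3) and (7) hold with equality. On $\mathbb R^2$, start at the origin and let

$$f_i(x,y)=\cos x+\psi_c(y),\qquad \nabla F_i=\nabla f\pm\mathbf e_1,\qquad Q(\mathbf v)=\mathbf v\pm\sqrt q\,\|\mathbf v\|\,\mathbf e_2,$$

with independent uniform signs. For fixed $K$ and $R$, the iterates obtained with $y^2/2$ in place of $\psi_c$ are bounded. We choose $c$ beyond that bound. Note that $\Delta=2$ for every $c$.

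Let $X^r$ be the first coordinate of a device's accumulated gradient in round $r$. It is bounded and depends continuously on $x^r$. At $x^r=0$ it equals $\pm(1+\sin\eta)\pm1$, which has mean zero and second moment $\mu=(1+\sin\eta)^2+1$.

The quantizer leaves this coordinate unchanged. By the law of large numbers and induction on $r$, we get $x^r\to0$ in probability as $K\to\infty$. Hence $\mathbb E(X^r)^2\to\mu$ for each $r$.

With $\alpha=\tau(2-\eta)$, the second coordinate satisfies

$$\mathbb E(y^{r+1})^2=\big((1-\alpha)^2+\alpha^2\big)\mathbb E(y^r)^2+\tau^2\mathbb E(X^r)^2\ge\tfrac12\mathbb E(y^r)^2+\tau^2\mathbb E(X^r)^2 .$$

Therefore

$$\liminf_{R\to\infty}\,\liminf_{K\to\infty}\,\mathcal E_R\ge2\tau^2\mu>0.257 .$$

In the same limit, the right side of (4) tends to $\tau+2\eta^2=0.2525$.

Early sampling noise changes the later gradients. The accumulated gradient can therefore have variance above the value $H\sigma^2$ used in [1].

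## V. Related Works

The closest analysis is that of FedCOM [2], which extends FedPAQ [3] by a server learning rate and is the template for [1]. We keep its standard outer steps: the smoothness inequality, the polarization identity, and cancellation through the step-size condition. FedAvg with two learning rates is analyzed through drift lemmas in [4], [5]. Compact recent proofs for identically distributed data appear in [6], [7], without quantization or channel effects. Wang et al. [8] treat partial participation under weaker assumptions, with separate lemmas for sampling error, drift and gradient dissimilarity.

Several ingredients of our proof are known. The $(1+L\eta)$-expansiveness of a gradient step underlies the stability analysis of Hardt et al. [9]. Recursions for the spread of local iterates are used for convex losses in [10], [11]. Geometric factors similar to $\Lambda$ occur in [12], and the mean of a local iterate is studied in [13]. Viewing random participation as a further unbiased compression, as in Lemma 2, is also standard; see, e.g., [14]. The splitting with a factor of two in Appendix B is the usual one, as in [4], [7].

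The simplification here comes from applying one variance recursion to a randomly chosen device and using polarization only on mean gradients. Theorem 1 then needs no separate drift or dissimilarity lemma, no expansion of nested expectations, and no Young inequality.

## VI. Conclusion

We showed that the printed convergence theorem for ESOAFL is false and proved a corrected version from the mean and variance of one random device. The linear speedup survives, with $(1+q)/p_b$ in place of $(p_b+q)/p_b$. Dropped transmissions therefore raise the leading variance term even when quantization is exact. The round count used for energy optimization in [1] should be adjusted accordingly.

## Appendix

### A. Proof of Theorem 1

Work in one round, as in Section III-A, and define the deterministic quantities

$$\mathbf a=\nabla f(\mathbf w)=\mathbb E\nabla f_k(\mathbf w),\qquad \mathbf m_h=\mathbb E\nabla f_k(\mathbf w-\eta\mathbf s_h),\qquad S=\sum_{h<H}\|\mathbf m_h\|^2 .$$

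Since $\mathbb E\mathbf s_h=\sum_{j<h}\mathbf m_j$, Cauchy–Schwarz gives $\|\mathbb E\mathbf s_h\|^2\le hS$. By Jensen's inequality, smoothness and Lemma 1,

$$\|\mathbf a-\mathbf m_h\|^2\le L^2\eta^2\,\mathbb E\|\mathbf s_h\|^2\le L^2\eta^2h\,(S+V).$$

Put $\beta=L^2\eta^2H(H-1)/2$. Because $\mathbb E\mathbf G=\sum_{h<H}\mathbf m_h$,

$$2\langle\mathbf a,\mathbb E\mathbf G\rangle=\sum_{h<H}\big(\|\mathbf a\|^2+\|\mathbf m_h\|^2-\|\mathbf a-\mathbf m_h\|^2\big)\ge H\|\mathbf a\|^2+S-\beta(S+V). \tag{9}$$

The smoothness of $f$, together with (9) and Lemmas 1 and 2, now gives

$$\begin{aligned}\frac2{\theta\eta}\big(\mathbb Ef(\mathbf w^{r+1})-f(\mathbf w)\big)&\le-2\langle\mathbf a,\mathbb E\mathbf G\rangle+L\theta\eta\,\mathbb E\|\mathbf G\|^2\\&\le-H\|\mathbf a\|^2-\Big[1-\beta-HL\theta\eta\Big(1+\frac{\kappa-1}K\Big)\Big]S\\&\qquad+\Big(\beta+\frac{HL\theta\eta\kappa}K\Big)V+\frac{L\theta\eta\sigma_z^2}{K^2p_b^2}.\end{aligned} \tag{10}$$

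The square bracket is nonnegative by (5), so the term in $S$ can be dropped. Taking total expectations, summing over $r<R$ and dividing by $HR$ yields (6). ∎

### B. Proof of Corollary 1

Condition (7) implies (5), so (8) follows from (6) when $\Lambda\le2$. For general $\Lambda$, we replace (9) as follows. Put

$$\mathbf u=\nabla f_k(\mathbf w)-\mathbf a,\qquad \mathbf b_h=\nabla f_k(\mathbf w-\eta\mathbf s_h)-\mathbf u,\qquad S'=\sum_{h<H}\mathbb E\|\mathbf b_h\|^2 .$$

Then $\mathbb E\mathbf b_h=\mathbf m_h$, $S\le S'$ and $\|\mathbf a-\mathbf b_h\|\le L\eta\|\mathbf s_h\|$. Moreover,

$$\mathbf s_h=\sum_{j<h}\mathbf b_j+\Big(h\mathbf u+\sum_{j<h}\boldsymbol\xi_j\Big).$$

The terms in parentheses are pairwise orthogonal in expectation, so

$$\mathbb E\|\mathbf s_h\|^2\le2hS'+2(h^2\zeta^2+h\sigma^2)\le2h(S'+\sigma_H^2).$$

Applying the identity in (9) to $\mathbf b_h$ and taking expectations gives

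$$2\langle\mathbf a,\mathbb E\mathbf G\rangle\ge H\|\mathbf a\|^2+S'-L^2\eta^2H^2(S'+\sigma_H^2).$$

Use this in the first line of (10), together with Lemmas 1 and 2 and $\|\mathbb E\mathbf s_H\|^2\le HS'$. The coefficient of $S'$ is nonpositive by (7), and summing over the rounds yields (8). ∎
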